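# Performative Privacy with Persistent Records: Mean-Field Lock-In at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Cyffers and Chevaleyre (2026) showed that a well-chosen amount of privacy noise can maximize long-term utility when leakage drives users away. Their users draw new records at every round, so departures change the size of the population but never its composition. We study users who keep their records. A platform of fixed capacity publishes gradients with Gaussian noise. A user leaves only when her accumulated privacy cost exceeds an exponentially distributed tolerance, and a random newcomer replaces her.

We analyze the mean-field dynamics for every noise schedule of infinite total privacy cost. Our main result concerns least-squares regression with unit-norm features, bounded predictions, and scalar labels with a finite fourth moment and a density bounded above and locally below. Under every training rule that does not increase the training loss, this loss tends to zero and the model converges. With Gaussian labels, a platform that has long deployed the correct model is locked in: it ignores small shifts of the regression function, and ignores any fixed fraction below one of newcomers whose labels are far enough away. Yet all of its users are eventually replaced. The proof shows that attrition acts on the model like dry friction. Finally, we give a private mechanism that cancels its own selection bias, without clipping, for any fixed statistic with a finite second moment.

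## 1 Introduction

A common argument for differential privacy (DP) is that it pays for itself: protected users stay, and their data keeps the model accurate. Mukherjee et al. (2026) formalized this argument under the name *performative privacy*. They showed that a finite privacy budget can give the best long-term error in mean estimation and in regression.

Their analysis also shows that outliers and poorly fitted records leak the most. This has no lasting effect in their model, because all records are resampled after each round and past leakage is forgotten. They leave composition over time to future work. If records persist, the users who disagree with the model leave first, and the next model is trained on those who agreed with the last one. Can noise still protect long-term utility?

We show that it cannot, in a model with three changes. Records persist. The platform has a fixed capacity. Users react to their accumulated expected privacy loss, with independent exponential tolerances, rather than to the realized loss of one round. As in the original model, leakage is the only cause of departure. Our negative results concern the mean-field limit and hold for every noise schedule with $\int^\infty\gamma_t^{-2}dt=\infty$, in particular for every bounded one.

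- We warm up with binary records, where the population becomes unanimous (Section 3). We then find a free energy that decreases under both attrition and training. For mean estimation in dimension $d\ge3$, with a bounded density and a finite fourth moment, the estimate approaches the critical points of the expected *logarithm* of the loss (Section 4).
- For regression with unit-norm features, bounded predictions and regular scalar labels, we prove that the model freezes (Theorem 2). It then ignores every change of population that satisfies an explicit slope condition (Theorem 3). This is our main result, and it applies to well-specified Gaussian data (Corollary 1).
- We show that attrition cancels the bias of a fixed statistic exactly when the contributions are an inversion of that statistic. This gives a consistent private estimator that needs no clipping (Section 6).

## 2 Related work

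**Performativity and retention.** Our model is an instance of stateful performative prediction (Perdomo et al., 2020; Brown et al., 2022). Besides Mukherjee et al. (2026), the closest work is Hashimoto et al. (2018), where groups with high loss shrink and a fair fixed point can be unstable. Dean et al. (2024) analyze participation dynamics through a potential function. Both works consider finitely many groups, and our binary warm-up is in their spirit. Lock-in is a different effect: one model stays put for a continuum of populations with different optimal models. It is caused by users with arbitrarily small residuals. To our knowledge, it has not been established before. Grinfeld et al. (2015) prove collapse to a random point for a related finite system, in which the point farthest from the mean is repeatedly resampled.

**Individual privacy accounting.** Our departure rule is the individual filter of Feldman and Zrnic (2021), with a random budget for each user. Yu et al. (2023) observe that individual privacy costs correlate with training loss. Taylor et al. (2026) study filters based on realized losses. Carlini et al. (2022) and Wahdany et al. (2026) show empirically that removing the most exposed records exposes others.

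**Reweighting and friction.** Our free energy uses the variational form of the logarithm familiar from robust estimation (Black and Rangarajan, 1996). Inverse squared distances also appear as weights in the estimator of Tyler (1987). Friction caused by transient elastic bonds is known in cell mechanics (Milišić and Oelz, 2011), and our slope condition has the form of the stability condition for rate-independent systems (Mielke and Roubíček, 2015). Section 6 uses inverse-probability weighting (Horvitz and Thompson, 1952).

## 3 Estimation of a Bernoulli parameter

We first describe the model and solve it for binary records. The platform has $N$ seats, each occupied by a user with a fixed record $z$. Newcomers are drawn independently from a distribution $P$, on which utility is measured.

**Gaussian releases.** At time $t$, a user contributes a vector $v_t(z)$, and the platform publishes
$$dO_t=\sum_{i=1}^N v_t(z_i)\,dt+\gamma_t\,dW_t,$$
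where $W$ is a standard Brownian motion. One unit of time corresponds to one round of the Gaussian mechanism. With the other contributions held fixed, the log-likelihood ratio for a user's presence is
$$\Lambda=A+\int\frac{\langle v_t(z),dW_t\rangle}{\gamma_t},\qquad A=\int\frac{\|v_t(z)\|^2}{2\gamma_t^2}\,dt,$$
with integrals over her stay. The drift $A$ is her accumulated privacy cost.

**Population evolution.** A user leaves when $A$ exceeds her tolerance, an independent exponential variable with mean $\tau$. She is replaced at once. She therefore leaves at rate $\ell_t(z)/(2\tau\gamma_t^2)$, where $\ell_t=\|v_t\|^2$.

The factor $1/(2\tau\gamma_t^2)$ is common to all users, so we absorb it in the clock. The new clock runs to infinity exactly when $\int^\infty\gamma_t^{-2}dt=\infty$, which we assume. In the mean-field limit, the law $\nu_t$ of the current records satisfies
$$\partial_t\nu_t=L_tP-\ell_t\nu_t,\qquad L_t=\int\ell_t\,d\nu_t.\tag{1}$$
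The noise level has disappeared from the equation: it only determines how quickly the clock advances.

For binary records with mean $\mu$, let the estimate $p_t=\nu_t(\{1\})$ be refitted continuously, and let $v_t(z)=z-p_t$.

**Proposition 1 (Unanimity).** *Let $\mu,p_0\in(0,1)$. Then $p_t\to1$ if $p_0>1-\mu$, and $p_t\to0$ if $p_0<1-\mu$.*

Indeed, $L_t=p_t(1-p_t)$, so (1) reads $\dot p_t=p_t(1-p_t)(p_t+\mu-1)$. A survey that starts from a representative sample with 51% support ends up reporting 100%. If true support falls to 10% after the estimate has passed 90%, the estimate still rises to 100%.

## 4 Mean estimation with persistent records

### 4.1 Setting

We use one notation for this section and the next. A record is a pair $z=(x,y)$ with $y\in\mathbb R^d$. The platform deploys a bounded measurable predictor $m_t$, and
$$\ell_t(z)=\|y-m_t(x)\|^2.$$
In mean estimation there are no features and $v_t(z)=y-m_t$. The expected log-likelihood ratio computed by Mukherjee et al. (2026) is proportional to this same $\ell_t$. Note that $L_t$ is both the turnover rate and the training loss.

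The predictor is right-continuous and changes only at update times $0=t_0<t_1<\cdots\to\infty$. A *descent rule* is any sequence of updates, none of which increases the loss on the current population $\nu_{t_k}$. Exact refitting is one example.

Write $w_t=d\nu_t/dP$, so that (1) becomes $\dot w=L-\ell w$. Expectations are under $P$ unless stated otherwise.

**Assumption 1.** The label has a conditional density $f(y|x)\le b$, and $\mathbb E\|y\|^4<\infty$. Initially, $\mathbb E[w_0\|y\|^4]<\infty$ and $\mathbb E|\log w_0|<\infty$.

### 4.2 A free energy

Define the *log-risk*, the *free energy* and the *dissipation* by
$$\mathcal E(m)=\mathbb E\log\|y-m(x)\|^2,\qquad \mathcal F_t=\log L_t+\mathrm{KL}(P\,\|\,\nu_t),\qquad D_t=\mathbb E\frac{(L_t-\ell_tw_t)^2}{L_tw_t}.$$
The log-risk is bounded below because the density is bounded.

**Lemma 1 (Free energy).** *Under Assumption 1, every descent rule satisfies, for $s\le t$,*
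$$\mathcal F_t+\int_s^tD_r\,dr\le\mathcal F_s,\qquad \mathcal F_t\ge\max\{\mathcal E(m_t),\log L_t\}.$$
*In particular, $L_t$ is bounded and $\int_0^\infty D_t\,dt<\infty$.*

### 4.3 The long-term estimate

Although the platform minimizes an average loss, the feedback loop is governed by the log-risk.

**Theorem 1 (Bias that does not depend on the noise).** *Consider mean estimation under Assumption 1, with $d\ge3$ and $\nu_0=P$. Suppose that $m_{t_k}$ is the mean of $\nu_{t_k}$ for every $k$. Then $m_t$ is bounded, and each of its limit points $m$ satisfies*
$$\mathbb E\frac{y-m}{\|y-m\|^2}=0.\tag{2}$$

The proofs are in Appendix A. Equation (2) involves neither the noise nor the tolerance. The true mean fails it, for instance, when $P$ consists of two sufficiently tight clusters of unequal mass. The long-term error then has a positive lower bound that is the same for all noise schedules.

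## 5 Regression with persistent records

### 5.1 Setting

We now take scalar labels. For a linear or kernel predictor $m(x)=\langle\theta,x\rangle$ with $\|x\|=1$, the gradient contribution $v=(y-m(x))x$ has $\|v\|^2=\ell$. A projected gradient step on half the training loss, with step size at most one, is a descent rule. Mean-field private gradient descent is therefore covered. The proofs use only (1), so they apply to any class of predictors that follows these dynamics.

**Assumption 2.** We have $d=1$, all predictors satisfy $|m|\le R$, and $f(y|x)\ge a>0$ whenever $|y|\le R+1$.

We write $\|\cdot\|_1$ for the norm of $L^1(P_X)$, where $P_X$ is the law of the features, and set
$$C_P=408\,b/a^2+2R/a.$$

### 5.2 Attrition acts as friction

A user with residual $e$ stays for a time of order $1/e^2$. In one dimension this is not integrable at zero, so users who agree with the model accumulate. Moving the model requires replacing them.

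To measure the cost of such a move, let $c_t(x)$ be the expected median of three independent labels drawn from $\nu_t(\cdot|x)$ and clipped to $[-R,R]$. This is a center of the current labels that is insensitive to short-lived newcomers.

**Lemma 2 (Friction inequality).** *Under Assumptions 1 and 2, every descent rule satisfies, for $s\le t$,*
$$\|c_t-c_s\|_1\le C_P\int_s^tD_r\,dr\le C_P(\mathcal F_s-\mathcal F_t).$$

In an ordinary gradient flow, dissipation is quadratic in speed, so a slow move costs almost nothing. Here each unit of distance has a minimum cost, however slowly it is covered. This is the defining property of dry friction.

**Theorem 2 (Collapse and freezing).** *Under Assumptions 1 and 2, for every descent rule:*

1. *The training loss $L_t$ tends to zero.*
2. *The predictors converge in $L^1(P_X)$ to a limit $m_\infty$, and $\|m_\infty-c_s\|_1\le C_P(\mathcal F_s-\mathcal E(m_\infty))$ for all $s$.*
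3. *Of the users present at any given time, the fraction still present at time $t$ tends to zero.*

### 5.3 Lock-in

Suppose that, from time $T$ on, newcomers are drawn from a different distribution $P'$. Since every old user eventually leaves, one might expect the platform to learn $P'$. We show that it can fail to move at all.

Let $P'$ have the same feature law as $P$ and satisfy the conditions that Assumptions 1 and 2 place on $P$, with its own constants. Assume that the two laws are mutually absolutely continuous, with $\mathrm{KL}(P'\|P)<\infty$. Let $\mathcal E'$ be the log-risk under $P'$.

**Theorem 3 (Lock-in).** *Fix a trajectory as in Theorem 2, with limit $m_\infty$, and let $P'$ be as above. Suppose that every predictor $m$ available to the platform satisfies*
$$\mathcal E'(m)\ge\mathcal E'(m_\infty)-\frac{\|m-m_\infty\|_1}{2C_{P'}}.\tag{3}$$
*Follow the trajectory until time $T$, then draw newcomers from $P'$ and continue with any descent rule. The predictors converge to a limit $m^T_\infty$, and*
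$$\lim_{T\to\infty}\|m^T_\infty-m_\infty\|_1=0.$$

Condition (3) does not ask that $m_\infty$ be accurate for $P'$, or even a critical point of its log-risk. It only asks that the slope of the log-risk be too small to overcome friction.

### 5.4 The Gaussian data case

**Corollary 1.** *Let $y=g(x)+\mathcal N(0,1)$ under $P$, with $|g|\le R$. Start from $\nu_0=P$ and $m_0=g$. Then $m_\infty=g$, and $\|m_\infty^T-g\|_1\to0$ as $T\to\infty$ in each of the following cases.*

1. *Under $P'$, $y=g'(x)+\mathcal N(0,1)$ with $\|g'-g\|_\infty\le\delta_0$, where $\delta_0>0$ depends only on $R$.*
2. *Under $P'$, each label is increased by $\Delta$ with probability $p<1$, where $\Delta\ge\Delta_0(R,p)$.*

In the second case, 99% of newcomers can come from a distant new group. The regression function moves by $p\Delta$, while the platform keeps essentially its old model and reports a training loss that tends to zero. More noise postpones this state but does not remove it.

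The mean-field trajectories describe large platforms over any fixed horizon.

**Proposition 2 (Finite populations).** *Under Assumptions 1 and 2, take finite-dimensional linear predictors with $\|x\|=1$ and $\|\theta\|\le R$. Fix the initial parameter and the update times, and fill $N$ seats independently from $P$. Suppose each update is a fixed continuous function of the previous parameter and the current averages of $xx^\top$ and $yx$, up to an error vanishing in probability. Then, as $N\to\infty$, the parameter after each update converges in probability to its mean-field value. This also holds with a switch to $P'$ at a fixed time.*

The proofs for this section are in Appendix B.

## 6 A mechanism that cancels its own attrition

Changing the noise does not help, but changing the contributions does. We return to the original clock, with $N$ seats, a constant noise level $\gamma$ and a fixed map $v$.

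A user stays for an expected time $2\tau\gamma^2/\|v\|^2$. Her total contribution is therefore proportional to the inversion $v/\|v\|^2$. Since inversion is its own inverse, the platform can apply it in advance.

To estimate $\mu=\mathbb E\phi(z)$ for a statistic $\phi$ with values in $\mathbb R^d$, set
$$v(z)=\frac{(\phi(z),1)}{1+\|\phi(z)\|^2}.$$
Let $(Y,Y_0)\in\mathbb R^d\times\mathbb R$ be the increment of the release over one round, and let $\hat\mu=Y/Y_0$.

**Theorem 4 (Inverted contributions).** *Suppose $Z=1+\mathbb E\|\phi\|^2<\infty$.*

1. *Each round is $1/(2\gamma^2)$-zCDP with respect to changing or removing the occupants of one seat.*
2. *The law of each seat converges to $\nu=(1+\|\phi\|^2)P/Z$. In this stationary state, if $\beta\in(0,1)$ and $Z/N+\gamma^2Z^2/N^2\le\beta/8$, then with probability at least $1-\beta$,*
$$\|\hat\mu-\mu\|^2\le\frac{8Z^2}{\beta}\left(\frac1N+\frac{\gamma^2(d+Z)}{N^2}\right).$$
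3. *Conversely, let $\phi$ be nonconstant and let $v$ be any nowhere-zero contribution map. Suppose a linear map $B$ and a linear functional $\lambda$ satisfy $B\,\mathbb E_\nu v/\lambda(\mathbb E_\nu v)=\mathbb E\phi$ in the stationary state of every finitely supported $P$. Then $(Bv,\lambda(v))/\|v\|^2$ is a constant multiple of $(\phi,1)$.*

The proof is in Appendix C. Taking $\phi=(xx^\top,yx)$ estimates the sufficient statistics of least squares. Private mean estimation from i.i.d. samples faces an inherent trade-off between bias and accuracy (Kamath et al., 2023). Here the sample is not drawn from $P$: large records contribute little per round, and compensate by staying longer.

## 7 Discussion and future work

When records persist, long-term utility depends on how the privacy cost is distributed among users. Noise rescales all costs equally, so it cannot change who leaves first.

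Our lock-in theorem has limits. It concerns the mean-field dynamics, and we do not claim that a finite platform stays trapped forever. It uses exponential tolerances, accumulated expected loss, and gradient perturbation with unit-norm features. It also excludes departures unrelated to privacy, which we expect to make the trap temporary. Theorem 1 leaves dimension two open.

The constant $C_P$ is not optimized. For scalar mean estimation, a formal traveling-wave computation suggests that trapping occurs when $|d\mathcal E/dm|<2\pi f(m)/\sqrt3$. For Gaussian data this would allow errors of about $0.67$ standard deviations. We have not proved this and leave it as a conjecture.

## Appendix A. Proofs from Section 4

Equation (1) is equivalent to
$$w_t=w_0e^{-\int_0^t\ell_r\,dr}+\int_0^tL_se^{-\int_s^t\ell_r\,dr}\,ds.\tag{4}$$
Multiplying by $\ell_t$ and taking expectations gives a linear Volterra equation for $L$ with a locally bounded nonnegative kernel. It has a unique locally bounded solution. This solution is continuous between updates, and is positive with positive one-sided limits, because $\ell_t>0$ and $w_0>0$ almost surely. Moreover, $\mathbb Ew_t=1$ and
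$$w_0e^{-\int_0^t\ell_r\,dr}\le w_t\le w_0+\int_0^tL_s\,ds.$$
Hence $\mathbb E[w_t\|y\|^4]$ and $\mathbb E|\log w_t|$ are locally bounded in $t$.

Throughout, let $u_t=\ell_tw_t/L_t$. Then
$$\mathbb Eu_t=1,\qquad D_t=\mathbb E\Big[\ell_t\frac{(1-u_t)^2}{u_t}\Big],\qquad \mathcal F_t-\mathcal E(m_t)=\mathbb E\log\frac1{u_t}.\tag{5}$$

### A.1 Proof of Lemma 1

Between updates,
$$\frac d{dt}\log L=\mathbb E\ell-\frac{\mathbb E[\ell^2w]}L,\qquad \frac d{dt}\mathbb E\log w=L\,\mathbb E\frac1w-\mathbb E\ell.$$
The first identity follows by dominated convergence. The second holds in integrated form, by Tonelli's theorem applied to $\partial_t\log w+\ell=L/w\ge0$.

Since $\mathcal F=\log L-\mathbb E\log w$, subtracting gives $\dot{\mathcal F}=-D$. An update leaves $w$ unchanged and does not increase $L$. This proves the first inequality. The second follows from Jensen's inequality, which gives $\mathbb E\log u\le0$ and $\mathbb E\log w\le0$. ∎

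### A.2 Proof of Theorem 1

We have $\mathcal E(m)\to\infty$ as $\|m\|\to\infty$. Lemma 1 therefore bounds $m_t$, and gives $L_t\le L^*:=e^{\mathcal F_0}$. The second moments of $\nu_t$ are thus bounded.

*Uniform integrability.* If $\bar m$ is the average of $m_r$ over $[s,t]$, then $\int_s^t\ell_r\,dr\ge(t-s)\|y-\bar m\|^2$. Hence
$$\mathbb Ee^{-\int_s^t\ell_r\,dr}\le b\,\big(\pi/(t-s)\big)^{d/2}.$$
Split the integral in (4) according to whether $t-s\le S$. This bounds $w_t$ by $1+L^*S$ plus a remainder with expectation at most $L^*b\int_S^\infty(\pi/r)^{d/2}dr$. Since $d\ge3$, this tends to zero as $S\to\infty$. So $(w_t)$ is uniformly integrable.

*Limit points.* Suppose $m_{t_k}\to m$ along a subsequence. Since $D$ is integrable, we can choose $s_k\in[t_k,t_k+1]$ with $D_{s_k}\to0$. Along a further subsequence, $m_{s_k}\to m'$ and $L_{s_k}\to L'$.

By (5), $u_{s_k}\to1$ in probability. Therefore $w_{s_k}\to w':=L'/\|y-m'\|^2$ in probability, and in $L^1$ by uniform integrability. In particular, $\mathbb Ew'=1$ and $L'>0$.

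Cauchy–Schwarz gives $\mathbb E|\dot w|\le\sqrt{L^*D}$. Hence $w_r\to w'$ in $L^1$, uniformly over $r\in[t_k,t_k+1]$. As second moments are bounded, the means of these $\nu_r$ converge uniformly to $\mathbb E[yw']$. Both $m_{t_k}$ and $m_{s_k}$ are among these means. Thus $m=m'=\mathbb E[yw']$, which is (2). ∎

## Appendix B. Proofs from Section 5

Let $e=y-m_t(x)$ and $\omega=w/L$. Then $u=e^2\omega$ and $\partial_t\log w=(1-u)/\omega$. For each $x$, define
$$M_t(x)=\int\omega f\,dy,\qquad U_t(x)=\int uf\,dy,\qquad D_t(x)=\int\frac{(1-u)^2}{\omega}f\,dy.$$
Their averages over $P_X$ are $1/L_t$, $1$ and $D_t$. The conditional law $\nu_t(\cdot|x)$ has density $\omega f/M$. If $G$ is its distribution function, then
$$c_t(x)=R-\int_{-R}^R(3G^2-2G^3)\,dy.\tag{6}$$
For almost every $x$, the bounds following (4) show that $G$ is locally Lipschitz in time, uniformly in $y$.

### B.1 Proof of Lemma 2

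Fix $x$ and a time between updates, and write $M,D$ for $M_t(x),D_t(x)$.

*Step 1: a lower bound on dissipation.* Let $h=\min\{1,a/(2M)\}$ and $p=\int_{|e|\le h}f\,dy$, so that $p\ge2ah$. We have $(1-u)^2/\omega\ge1/\omega-2e^2$, and Cauchy–Schwarz gives $\int_{|e|\le h}f/\omega\ge p^2/M$. Since $2h^2\le ah/M\le p/(2M)$,
$$D\ge\frac{p^2}M-2h^2p\ge\frac{p^2}{2M}\ge\min\Big\{\frac{2a^2}M,\frac{a^4}{2M^3}\Big\}.\tag{7}$$

*Step 2: concentration of the labels.* Use $u\le2+(1-u)^2/u$ and $f\le b$. For $r>0$,
$$\nu_t(|e|\ge r\mid x)=\frac1M\int_{|e|\ge r}\frac u{e^2}f\,dy\le\frac{4b}{Mr}+\frac D{Mr^4}.$$
Put $r_0=\max\{8b/M,(2D/M)^{1/4}\}$. The last bound is at most $r_0/r$ when $r\ge r_0$. Hence $G(1-G)\le\min\{1/4,r_0/|e|\}$, and
$$\int_{-R}^R\big(G(1-G)\big)^{3/2}dy\le\min\{R/4,\,6r_0\}.$$

*Step 3: the speed of the center.* The derivative $\dot G(y)$ is the covariance, under $\nu_t(\cdot|x)$, of the indicator of $(-\infty,y]$ and $\partial_t\log w$. The latter has second moment $D/M$. Thus $|\dot G|\le\sqrt{G(1-G)D/M}$, and (6) gives
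$$|\dot c|\le6\sqrt{D/M}\,\min\{R/4,\,6r_0\}.$$

By (7), either $M^{-1}\le D/(2a^2)$ or $M^{-3}\le2D/a^4$. In the first case, $|\dot c|\le2RD/a$. In the second, using $b\ge a$,
$$r_0\sqrt{D/M}\le\max\Big\{\frac{8\sqrt2\,b}{a^2},\frac{\sqrt2}a\Big\}D=\frac{8\sqrt2\,b}{a^2}D,$$
so $|\dot c|\le408\,bD/a^2$. In both cases, $|\dot c_t(x)|\le C_PD_t(x)$. Integrate over $x$ and time, then apply Lemma 1. ∎

### B.2 Two auxiliary estimates

Let $\bar\ell=(|y|+R)^2$ and $K=\mathbb E\bar\ell$. Between updates $\dot L\le KL$, and updates do not increase $L$. Hence
$$L_t\le e^{K(t-s)}L_s\qquad(s\le t).\tag{8}$$

**Lemma 3 (Bounded time intervals).** *Fix $P$ and $S>0$. Consider any sequence of trajectories and times $s\le t\le s+S$ along which $M_s\to\infty$ in $P_X$-probability. Then $M_t\to\infty$ in probability, and $\|c_t-c_s\|_1+\|m_t-c_t\|_1\to0$.*

*Proof.* Set $\Xi(x)=e^{KS}\int_s^t(1+U_r(x))\,dr$, so that $\mathbb E\Xi\le2Se^{KS}$. By (1) and (8),
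$$\int|w_t-w_s|f\,dy\le L_s\Xi,\qquad\text{while}\qquad\int w_sf\,dy=L_sM_s.$$
It follows that $M_t\ge e^{-KS}(M_s-\Xi)$ and $\sup_y|G_t-G_s|\le\Xi/M_s$. By (6), $|c_t-c_s|\le3R\,\Xi/M_s$.

The distance from $m_t(x)$ to the median of three numbers is at most half the sum of their distances to $m_t(x)$. Clipping only reduces these distances. Therefore $|m_t-c_t|\le\frac32\sqrt{U_t/M_t}$.

Both $\Xi$ and $U_t$ have bounded expectations. So $M_t\to\infty$ and the two differences tend to zero in probability. They are bounded by $2R$, so they also tend to zero in $L^1$. ∎

**Lemma 4 (Excess free energy).** *We have $\mathcal F_t-\mathcal E(m_t)\le2(1+6b)^{3/4}D_t^{1/4}$.*

*Proof.* Let $\zeta=|1-u|/\sqrt u$. Then $u^{-1/2}\le1+\zeta$, so $\log(1/u)\le2\log(1+\zeta)\le2\sqrt\zeta$. By (5), $D_t=\mathbb E[e^2\zeta^2]$. Hölder's inequality gives
$$\mathbb E\sqrt\zeta\le D_t^{1/4}\big(\mathbb E|e|^{-2/3}\big)^{3/4}.$$
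Finally, $\mathbb E|e|^{-2/3}\le1+6b$. ∎

We also use that $\mathcal E$ is continuous in $L^1(P_X)$ on predictors bounded by $R$. Indeed, along a convergent sequence the logarithms converge in probability, and they are bounded in $L^2$ by Assumption 1.

### B.3 Proof of Theorem 2

For $t\ge1$, choose $s\in[t-1,t]$ with $D_s\le\int_{t-1}^tD_r\,dr$. By Lemma 1, $D_s\to0$ as $t\to\infty$, so (7) gives $M_s\to\infty$ in probability. Lemma 3 then yields
$$M_t\to\infty\ \text{in probability},\qquad\|m_t-c_t\|_1\to0.\tag{9}$$
Since $1/L_t=\mathbb EM_t$, the first claim follows.

The free energy is nonincreasing and bounded below, so Lemma 2 shows that $c_t$ converges in $L^1$. By (9), $m_t$ has the same limit. Letting $t\to\infty$ in Lemma 2, with $\mathcal F_t\ge\mathcal E(m_t)$, proves the second claim.

The surviving fraction of the users present at time $s$ is $\mathbb E[w_s\exp(-\int_s^t\ell_r\,dr)]$. For each $x$, at most one label $y$ can satisfy $\int_s^\infty(y-m_r(x))^2dr<\infty$. Labels have a density, so dominated convergence proves the third claim. ∎

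### B.4 Proof of Theorem 3

Let $T\ge1$. Primes denote quantities relative to $P'$. The values of $L_T$, $M_T$ and $c_T$ do not change at the switch, because they depend only on $\nu_T$, $m_T$ and $P_X$.

*The switch injects bounded energy.* By (4) and (8),
$$w_T\ge e^{-K}L_T\int_0^1e^{-r\bar\ell}\,dr\ge\frac{e^{-K}L_T}{1+\bar\ell}.$$
Consequently,
$$\mathcal F'_T=\mathbb E_{P'}\log\frac{L_T}{w_T}+\mathrm{KL}(P'\|P)\le K+\mathbb E_{P'}\log(1+\bar\ell)+\mathrm{KL}(P'\|P).$$
In particular, $\nu_T$ is an admissible initial state for $P'$, and Theorem 2 provides the limit $m_\infty^T$. Lemma 1 gives $\int_T^\infty D'_t\,dt\le H$, where $H$ depends neither on $T$ nor on the descent rule.

*This energy is spent before the model moves.* Fix $S>0$, and choose $s\in[T,T+S]$ with $D'_s\le H/S$. By Lemma 4,
$$\mathcal F'_s\le\mathcal E'(m_s)+\eta_S,\qquad\eta_S=2(1+6b')^{3/4}(H/S)^{1/4}.$$
As $T\to\infty$, (9) and Theorem 2 give $M_T\to\infty$ in probability and $c_T\to m_\infty$ in $L^1$. Apply Lemma 3 under $P'$ on the interval $[T,s]$. It shows that both $c_s$ and $m_s$ converge to $m_\infty$ in $L^1$. Hence $\mathcal E'(m_s)\to\mathcal E'(m_\infty)$.

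*Friction prevents later motion.* By continuity, (3) also holds for $m=m_\infty^T$. Applying Theorem 2 from time $s$, we obtain
$$\begin{aligned}\|m_\infty^T-m_\infty\|_1&\le\|c_s-m_\infty\|_1+C_{P'}\big(\mathcal F'_s-\mathcal E'(m_\infty^T)\big)\\&\le o(1)+C_{P'}\eta_S+\tfrac12\|m_\infty^T-m_\infty\|_1.\end{aligned}$$
Thus $\limsup_{T\to\infty}\|m_\infty^T-m_\infty\|_1\le2C_{P'}\eta_S$. Let $S\to\infty$. ∎

### B.5 Proof of Corollary 1

As long as $m_t=g$, (4) makes $w_t$ an even function of $y-g(x)$. So $g$ is the conditional mean under $\nu_t$, and it is the only minimizer of the training loss up to null sets. Every descent rule therefore keeps $g$ until the switch.

Let $k(\alpha)=\mathbb E\log(\xi+\alpha)^2$, with $\xi$ standard normal. The variable $(\xi+\alpha)^2$ is a mixture of $\chi^2_{1+2J}$ variables, where $J$ is Poisson with mean $\alpha^2/2$. Since $\mathbb E\log\chi^2_{n+2}-\mathbb E\log\chi^2_n=2/n$, differentiating the mixture gives
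$$\frac{dk}{d\alpha}=\alpha\,\mathbb E\frac2{1+2J}.$$
Also, $\mathbb E[1/(1+J)]\le2/\alpha^2$. Thus $k$ is even, and for $\alpha>0$ its derivative lies between $0$ and $\min\{2\alpha,4/\alpha\}$.

In the first case, take $\delta_0\le1$. The constant $C_{P'}$ can then be chosen to depend only on $R$. The derivative bound gives
$$k(g-g')-k(m-g')\le2\delta_0|m-g|$$
pointwise. So (3) holds if, in addition, $\delta_0\le1/(4C_{P'})$.

In the second case, $C_{P'}$ can be chosen to depend only on $R$ and $p$, and
$$\mathcal E'(m)=(1-p)\,\mathbb Ek(m-g)+p\,\mathbb Ek(m-g-\Delta).$$
The first term is minimized at $g$. For $\Delta>2R$, the second is Lipschitz in $L^1$ with constant $4/(\Delta-2R)$. So (3) holds when $\Delta\ge2R+8C_{P'}$.

In both cases the densities are positive and the divergence is finite, so Theorem 3 applies. ∎

### B.6 Proof of Proposition 2

Give each seat its own sequence of records and tolerances, and a second sequence for use after the switch. Couple it to an ideal seat that uses the same sequences but the mean-field parameters. Ideal seats are independent, and their law is $\nu_t$, since (1) is their forward equation.

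Suppose inductively that the parameters used before $t_k$ converge in probability. Almost surely, an ideal seat has finitely many departures before $t_k$, none at $t_k$ or at the switch, and all its residuals are nonzero. Its departure times are then continuous in the parameters. Thus a sufficiently small perturbation of the parameters leaves its occupant at $t_k$ unchanged. The fraction of seats that differ from their ideal copies therefore tends to zero in probability.

For each sequence, consider the users who would enter within time $t_k$ if everyone spent privacy at the maximal rate $\bar\ell$. Their number is a stopping time with finite mean. By Wald's identity, the sum of their absolute labels is integrable. These sums bound the absolute labels in both the actual and the ideal seat, and they are i.i.d. across seats.

The law of large numbers now shows that the averages of $xx^\top$ and $yx$ converge in probability to their values under $\nu_{t_k}$. Continuity of the update completes the induction. ∎

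## Appendix C. Proof of Theorem 4

Let $h=1/(1+\|\phi\|^2)$. Then $v=h(\phi,1)$ and $\|v\|^2=h$.

*Privacy.* The squared norm of $v$ equals its last coordinate. So $v$ lies on a sphere of diameter one through the origin. Changing or removing the occupants of a seat changes the signal by at most one at each instant, and does not affect the other seats. Over one round, this is a Gaussian shift of at most $1/\gamma$ standard deviations. It is therefore $1/(2\gamma^2)$-zCDP (Bun and Steinke, 2016).

*Accuracy.* Seats are independent, and each regenerates at every arrival. Given its record, a cycle is exponential with mean $2\tau\gamma^2/h$, so the cycle length has a density and the finite mean $2\tau\gamma^2Z$. A regenerative process with these two properties converges in total variation to its cycle-averaged law (Asmussen, 2003, Chapter VI). Here this law is $\nu=P/(Zh)$.

Under $\nu$, we have $\mathbb E_\nu h=1/Z$, $\mathbb E_\nu h^2\le1/Z$ and $\mathbb E_\nu[h(\phi-\mu)]=0$. Cauchy–Schwarz gives $h\|\phi-\mu\|^2\le1+\|\mu\|^2\le Z$, so $\mathbb E_\nu[h^2\|\phi-\mu\|^2]\le1$. Averaging a stationary seat over one round preserves means and does not increase second moments. Hence
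$$\mathbb EY_0=\frac NZ,\qquad\operatorname{Var}Y_0\le\frac NZ+\gamma^2,\qquad\mathbb E\|Y-\mu Y_0\|^2\le N+\gamma^2(d+Z).$$
By Chebyshev's inequality, $Y_0\ge N/(2Z)$ except with probability $\beta/2$. By Markov's inequality, $\|Y-\mu Y_0\|^2\le2(N+\gamma^2(d+Z))/\beta$ except with probability $\beta/2$. Dividing gives the stated bound.

*Converse.* Let $v^\dagger=v/\|v\|^2$. The stationary law is proportional to $P/\|v\|^2$, so the hypothesis reads
$$\mathbb E[Bv^\dagger]=\mathbb E[\lambda(v^\dagger)]\,\mathbb E\phi.$$
Point masses give $Bv^\dagger=\lambda(v^\dagger)\phi$. Uniform distributions on two records then give
$$\big(\lambda(v^\dagger(z))-\lambda(v^\dagger(z'))\big)\big(\phi(z)-\phi(z')\big)=0.$$
Since $\phi$ is nonconstant, $\lambda(v^\dagger)$ is constant. ∎
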